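\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Short Convergence Proof for Variable Metric Composite\\
Proximal Alternating Linearized Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Yashtini's convergence theorem for
composite proximal alternating linearized minimization (CPALM): if the objective
is a Kurdyka--\L ojasiewicz function, a bounded sequence of iterates has finite
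length and converges to a critical point. The proof rests on one inequality
between function values, which replaces the usual three conditions of
sufficient decrease, relative error and continuity. No subgradient at an
iterate is estimated, and no subdifferential calculus is needed. The argument
covers any number of blocks and does not use convexity of the inner function of
the composite term.
\end{abstract}

\noindent{\bf Keywords.} Nonconvex nonsmooth optimization, alternating
minimization, majorization, Kurdyka--\L ojasiewicz property

\section{Introduction}
Our subject is the minimization problem
\begin{equation}\label{prob}
\min_{x\in\R^n,\;y\in\R^m} F(x,y):=f(x)+g(y)+H(x,y),\qquad g=\phi\circ\psi,
\end{equation}
in which $f$ is proper and lower semicontinuous, $H$ is smooth, $\phi$ is
concave and increasing, and $\psi$ is convex. The PALM method of Bolte, Sabach
and Teboulle \cite{BST} treats such sums by taking a proximal gradient step in
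each block in turn. Variable metric versions appear in \cite{CPR,FGP}. Since the
proximal map of $\phi\circ\psi$ is often unavailable, reweighting methods
\cite{RW,Lauga} replace $\phi$ by a tangent line, and so replace $g$ by
\begin{equation}\label{q}
q(y,y^k)=\phi(\psi(y^k))+\phi'(\psi(y^k))\big(\psi(y)-\psi(y^k)\big).
\end{equation}
The CPALM method of Yashtini \cite{Y} combines these devices. The main result of
that paper, Theorem~4.5, says that if $F$ is a Kurdyka--\L ojasiewicz (KL)
function, then each bounded sequence of iterates $z^k=(x^k,y^k)$ has finite
length and tends to a critical point.

The proof in \cite{Y} follows the scheme of \cite{ABS,BST}, which is also the
shortest earlier route to the theorem that we know. With
$s_k=\|z^{k+1}-z^k\|$, it verifies three conditions:
\begin{itemize}
\item[(H1)] $F(z^k)-F(z^{k+1})\ge c_1s_k^2$;
\item[(H2)] $\dist(0,\partial F(z^{k+1}))\le c_2s_k$;
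\item[(H3)] $F(z^k)\to F(z^*)$ along a subsequence converging to $z^*$.
\end{itemize}
Condition (H2) is the costly one. It takes optimality conditions for the
subproblems, subdifferential rules for sums and for separate blocks, a nonsmooth
chain rule for $\phi\circ\psi$ \cite{RW}, and a bound on subgradients of $\psi$.
Condition (H3) needs its own limiting argument, and criticality uses closedness
of the graph of $\partial F$. The KL inequality then gives a recursion between
$s_k$ and $s_{k-1}$. This recursion is localized either by making the KL
property uniform on the set of cluster points \cite{BST,Y} or by an induction on
partial sums \cite{ABS}.

Here we deduce the theorem from the single inequality
\begin{equation}\label{star}
F(z^{k+1})+a\|z^{k+1}-z^k\|^2\le F(z)+b\|z-z^k\|^2
\qquad\text{for all }z\text{ and }k. \tag{$\star$}
\end{equation}
Its proof is the usual proof of (H1), with an arbitrary competitor $z$ in place
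of $z^k$. We then substitute three points for $z$. The iterate $z^k$ gives
descent. A cluster point gives the limit of the values, and criticality. An
exact proximal point of $F$ at $z^k$, where a subgradient is known from the
definition, bounds $s_k$ by a telescoping difference. Thus (H2) and the calculus
behind it, the closedness argument, the uniformization and the recursion between
consecutive steps all drop out.

Several ingredients come from earlier work. Inequalities of the form
\eqref{star} are familiar in the complexity analysis of surrogate methods; see
Mairal \cite{Mairal}. Drusvyatskiy, Ioffe and Lewis \cite{DIL} showed that a
small decrease in a Taylor-like model certifies a nearly stationary point close
to the iterate. Closest in technique are Nabou and Necoara \cite{NN}, who apply
the KL inequality at an auxiliary exact proximal point to obtain rates for
function values. Convergence of iterates without (H2) is proved in \cite{BP,LT}
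through the KL property of an envelope of the models, and by Xu, Li and Pong
\cite{XLP} for weakly convex functions. In \eqref{prob} only $F$ is assumed to
be KL, and it need not be weakly convex. Our estimate \eqref{key} is akin to the
transfer of KL exponents to Moreau envelopes \cite{YLP}, and a square root is
combined with the desingularizing function in \cite{FGP} as well. The final
trapping step is \L ojasiewicz's, in the discrete form of \cite{AMA}. What we add
is the observation that a whole CPALM sweep satisfies \eqref{star}, and a direct
proof of finite length from \eqref{star} for a general KL function.

One point about the statement needs care. The two-block algorithm displayed in
\cite{Y} has $x^k$ in two places of the $y$-update where the multi-block
algorithm of the same paper has $x^{k+1}$. We read these as misprints, since
either one alone would make the theorem false; see Remark~\ref{rem:alg}(i).

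Section~\ref{sec:prelim} fixes definitions, and Section~\ref{sec:method} states
the algorithm and its hypotheses. The proof and its multi-block extension occupy
Section~\ref{sec:theory}. Section~\ref{sec:ex} contains examples, which the
proof does not use, and Section~\ref{sec:end} closes the paper.

\section{Notation and Preliminaries}\label{sec:prelim}
All spaces, including products, carry the Euclidean norm. For a symmetric
positive definite matrix $A$ we put $\|u\|_A^2=\langle u,Au\rangle$, and
$A\succeq B$ means that $A-B$ is positive semidefinite. If $\nabla h$ is
$L$-Lipschitz on the segment $[u,v]$, integration along the segment gives
\begin{equation}\label{taylor}
|h(v)-h(u)-\langle\nabla h(u),v-u\rangle|\le\tfrac L2\|v-u\|^2 .
\end{equation}
In this section $\Phi:\R^N\to\,]-\infty,+\infty]$ is proper and lower
semicontinuous.

\subsection{Subdifferential and Critical Points}
\begin{definition}{\bf(Subgradients)}
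A vector $v$ is a \emph{Fr\'echet subgradient} of $\Phi$ at $p\in\dom\Phi$ if
$\Phi(z)\ge\Phi(p)+\langle v,z-p\rangle+o(\|z-p\|)$ as $z\to p$. The
\emph{subdifferential} $\partial\Phi(p)$ consists of all limits of Fr\'echet
subgradients at points $p^j\to p$ with $\Phi(p^j)\to\Phi(p)$. The point $p$ is
\emph{critical} if $0\in\partial\Phi(p)$.
\end{definition}
We need only one fact about subgradients:
\begin{equation}\label{fermat}
p\ \text{ minimizes }\ \Phi+c\|\cdot-u\|^2
\quad\Longrightarrow\quad 2c(u-p)\in\partial\Phi(p).
\end{equation}
Indeed, expanding the square turns the hypothesis into
$\Phi(z)\ge\Phi(p)+\langle 2c(u-p),z-p\rangle-c\|z-p\|^2$.

\subsection{The Kurdyka--\L ojasiewicz Property}
\begin{definition}\label{def:KL}{\bf(KL function)}
We call $\Phi$ a \emph{KL function} if for each $z^*$ with
$\partial\Phi(z^*)\ne\emptyset$ there are $\epsilon,\eta>0$ and a continuous
concave function $\chi:[0,\eta[\,\to[0,+\infty[$, with $\chi(0)=0$ and with a
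continuous positive derivative on $]0,\eta[$, such that
\begin{equation}\label{KL}
\chi'\big(\Phi(z)-\Phi(z^*)\big)\,\dist\big(0,\partial\Phi(z)\big)\ge1
\end{equation}
whenever $\|z-z^*\|<\epsilon$ and $0<\Phi(z)-\Phi(z^*)<\eta$.
\end{definition}

\section{The CPALM Method}\label{sec:method}
The method uses constants $\gamma_1,\gamma_2>1$, together with the moduli
$L_1,L_2$ and the matrices $A_k,B_k$ described in the assumptions below.

\medskip
\noindent{\bf CPALM}
\begin{itemize}
\item[1.] Start from $z^0=(x^0,y^0)$.
\item[2.] For $k=0,1,\dots$ perform the following two updates.
\begin{itemize}
\item[2.1.] With $\alpha_k=\gamma_1\max\{1,1/\lambda_{\min}(A_k)\}L_1(y^k)$, pick
\[
x^{k+1}\in\argmin_x\Big\{f(x)+\langle\nabla_xH(x^k,y^k),x-x^k\rangle
+\frac{\alpha_k}2\|x-x^k\|_{A_k}^2\Big\}.
\]
\item[2.2.] With $\beta_k=\gamma_2\max\{1,1/\lambda_{\min}(B_k)\}L_2(x^{k+1})$, pick
\[
y^{k+1}\in\argmin_y\Big\{q(y,y^k)+\langle\nabla_yH(x^{k+1},y^k),y-y^k\rangle
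+\frac{\beta_k}2\|y-y^k\|_{B_k}^2\Big\}.
\]
\end{itemize}
\end{itemize}
The hypotheses are those of \cite{Y}.

\begin{assumption}\label{a1}\leavevmode
\begin{itemize}
\item[(i)] $f$ and $g$ are proper, lower semicontinuous and bounded below.
\item[(ii)] $H$ is differentiable, and $\inf F>-\infty$.
\item[(iii)] $\nabla_xH(\cdot,y)$ is $L_1(y)$-Lipschitz for each $y$, and
$\nabla_yH(x,\cdot)$ is $L_2(x)$-Lipschitz for each $x$. There are constants
$\lambda_i^\pm>0$ with $\lambda_1^-\le L_1(y^k)\le\lambda_1^+$ and
$\lambda_2^-\le L_2(x^k)\le\lambda_2^+$ for all $k$.
\item[(iv)] $\nabla H$ is Lipschitz on every bounded set.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}\leavevmode
\begin{itemize}
\item[(i)] $\phi$ is strictly increasing on $[0,+\infty]$. On $[0,+\infty[$ it is
concave and differentiable, and $\phi'$ is positive and locally Lipschitz there.
\item[(ii)] $\psi:\R^m\to[0,+\infty]$ is proper, convex, lower semicontinuous,
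and $\nu$-Lipschitz on $\dom\psi$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a3}
The matrices $A_k$ and $B_k$ are symmetric, and their eigenvalues lie in a fixed
compact subinterval of $]0,+\infty[$.
\end{assumption}

\begin{remark}\label{rem:alg}\leavevmode
\begin{itemize}
\item[(i)] The algorithm above is Multi-CPALM \cite[Section~4.4]{Y} with one
$y$-block. The display in \cite[Section~3]{Y} has $\nabla_yH(x^k,y^k)$ and
$L_2(x^k)$ in Step~2.2, although the proof of \cite[Lemma~4.3]{Y} works with
$\nabla_yH(x^{k+1},y^k)$. Section~\ref{sec:cycle} shows that the iterates can
cycle if either occurrence of $x^k$ is kept.
\item[(ii)] Every iterate after $z^0$ lies in $\dom f\times\dom\psi$. Discarding
$z^0$ if necessary, we assume this of all iterates.
\item[(iii)] We use the convention $\phi(+\infty)=+\infty$, so that
$\dom g=\dom\psi$. Remark~\ref{rem:inf} covers a finite value of
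$\phi(+\infty)$.
\end{itemize}
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}
Throughout Sections~\ref{sec:basic}--\ref{sec:conv},
Assumptions~\ref{a1}--\ref{a3} hold, $\{z^k\}$ is a bounded CPALM sequence, and
$s_k=\|z^{k+1}-z^k\|$.

\subsection{The Basic Inequality}\label{sec:basic}
\begin{lemma}\label{lem:star}{\bf(Comparison with an arbitrary point)}
Inequality \eqref{star} holds for some constants $b\ge a>0$.
\end{lemma}

\begin{proof}
Put $G^k=\big(\nabla_xH(x^k,y^k),\nabla_yH(x^{k+1},y^k)\big)$ and
$D_k=\diag(\alpha_kA_k,\beta_kB_k)$. For $z=(x,y)$ let
\[
Q_k(z)=f(x)+q(y,y^k)+H(z^k)+\langle G^k,z-z^k\rangle+\tfrac12\|z-z^k\|_{D_k}^2 .
\]
Up to a constant this is the sum of the objectives in Steps~2.1 and~2.2, so
$z^{k+1}$ minimizes $Q_k$. We compare $Q_k$ with $F$ from both sides. With
$a=\frac14\min_i(\gamma_i-1)\lambda_i^-$, the choice of $\alpha_k$ and $\beta_k$
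gives
\begin{equation}\label{D}
D_k\succeq\diag\big(L_1(y^k)I,\,L_2(x^{k+1})I\big)+4aI,
\qquad \xi:=\sup_k\|D_k\|<\infty .
\end{equation}

\emph{Lower bound.} Applying \eqref{taylor} to $H(\cdot,y^k)$ and then to
$H(x^{k+1},\cdot)$, we get
\[
H(z^{k+1})\le H(z^k)+\langle G^k,z^{k+1}-z^k\rangle
+\tfrac12L_1(y^k)\|x^{k+1}-x^k\|^2+\tfrac12L_2(x^{k+1})\|y^{k+1}-y^k\|^2 .
\]
Also $g\le q(\cdot,y^k)$, because $\phi$ is concave. Hence, by \eqref{D},
\begin{equation}\label{lower}
F(z^{k+1})+2as_k^2\le Q_k(z^{k+1}).
\end{equation}

\emph{Upper bound.} Let $R=1+2\sup_k\|z^k\|$, and let $M$ be a Lipschitz constant
of $\nabla H$ on the ball $\|z\|\le R$. Then $\|G^k-\nabla H(z^k)\|\le Ms_k$. On
$\{y\in\dom\psi:\|y\|\le R\}$ the function $\psi$ is Lipschitz, hence bounded, so
$\phi'\circ\psi$ has a Lipschitz constant $\mu$ there. Take $z\in\dom F$ with
$h:=\|z-z^k\|\le1$. Bounding $\phi(\psi(y^k))$ by the tangent to $\phi$ at
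$\psi(y)$ gives
\begin{equation}\label{gap}
q(y,y^k)-g(y)\le
\big(\phi'(\psi(y^k))-\phi'(\psi(y))\big)\big(\psi(y)-\psi(y^k)\big)
\le\mu\nu\|y-y^k\|^2 .
\end{equation}
Together with \eqref{taylor} for $H$, this yields
\begin{equation}\label{upper}
Q_k(z)\le F(z)+\Big(\mu\nu+\frac{M+\xi}2\Big)h^2+Ms_kh\le F(z)+bh^2+as_k^2
\end{equation}
for any $b\ge\mu\nu+(M+\xi)/2+M^2/(4a)$.

Since $Q_k(z^{k+1})\le Q_k(z)$, the bounds \eqref{lower} and \eqref{upper} prove
\eqref{star} for $\|z-z^k\|\le1$. The case $z=z^k$ shows that the left side of
\eqref{star} never exceeds $F(z^0)$. For $\|z-z^k\|>1$ the right side is at least
$\inf F+b$. It therefore suffices to enlarge $b$ so that
$b\ge\max\{a,F(z^0)-\inf F\}$.
\end{proof}

From here on the algorithm plays no role. We use only \eqref{star}, the existence
of a cluster point, and the fact that $F$ is lower semicontinuous, bounded below
and finite at the iterates.

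\subsection{Approaching a Critical Point}
\begin{lemma}\label{lem:cluster}{\bf(Cluster points)}
If $z^*$ is a cluster point of $\{z^k\}$, then $F(z^k)\downarrow F(z^*)$ and
$0\in\partial F(z^*)$.
\end{lemma}

\begin{proof}
By \eqref{star} with $z=z^k$, the values $F(z^k)$ decrease to a limit
$\ell\in\R$. Along a subsequence tending to $z^*$, lower semicontinuity and
\eqref{star} give
\[
F(z^*)\le\ell\le F(z)+b\|z-z^*\|^2\qquad\text{for all }z .
\]
Taking $z=z^*$ shows that $\ell=F(z^*)$. The display also says that $z^*$
minimizes $F+b\|\cdot-z^*\|^2$, so $0\in\partial F(z^*)$ by \eqref{fermat}.
\end{proof}

\subsection{Convergence of CPALM}\label{sec:conv}
\begin{theorem}\label{thm}{\bf(Convergence; \cite[Theorem~4.5]{Y})}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $F$ be a KL function. Then every
bounded CPALM sequence $\{z^k\}$ satisfies:
\begin{itemize}
\item[(i)] $\sum_k\|z^{k+1}-z^k\|<\infty$;
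\item[(ii)] $z^k\to z^*$ for some critical point $z^*$ of $F$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $z^*$ be a cluster point. By Lemma~\ref{lem:cluster} it is critical, and after
subtracting a constant from $F$ we have $r_k:=F(z^k)\downarrow F(z^*)=0$. Put
$t_k=\sqrt{r_k-r_{k+1}}$. Then $\sqrt a\,s_k\le t_k$, by \eqref{star} with $z=z^k$.
Take $\epsilon,\eta,\chi$ from Definition~\ref{def:KL} at $z^*$, and define the
concave function
\[
\theta(r)=4\sqrt r+8\sqrt b\,\chi(r/2),\qquad 0\le r<\eta .
\]
Call $k$ \emph{good} if $r_k<\eta$ and
$V_k:=\|z^k-z^*\|+\theta(r_k)/\sqrt a<\epsilon$. We claim that
\begin{equation}\label{tele}
t_k\le\theta(r_k)-\theta(r_{k+1})\qquad\text{for every good }k .
\end{equation}

To prove this we may assume $t_k>0$, so that $r_k>0$. The function
$F+2b\|\cdot-z^k\|^2$ is lower semicontinuous and coercive. Let $p$ be a
minimizer, and let $d=\|p-z^k\|$. Inequality \eqref{star} with $z=p$ and the
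minimality of $p$ give, respectively,
\[
r_{k+1}-bd^2\le F(p)\qquad\text{and}\qquad F(p)\le r_k-2bd^2 .
\]
Hence $bd^2\le t_k^2\le r_k$. Using \eqref{fermat} and $a\le b$, we obtain
\begin{equation}\label{p}
r_k-2t_k^2\le F(p)\le r_k,\qquad
\dist(0,\partial F(p))\le4bd\le4\sqrt b\,t_k,\qquad
\|p-z^*\|\le V_k<\epsilon .
\end{equation}
It follows that
\begin{equation}\label{key}
\theta'(r_k)\,t_k=\frac{2t_k}{\sqrt{r_k}}+4\sqrt b\,t_k\,\chi'(r_k/2)\ge1 .
\end{equation}
Indeed, if $4t_k^2\ge r_k$, the first term is at least $1$. Otherwise \eqref{p}
gives $r_k/2<F(p)<\eta$, so \eqref{KL} applies at $p$. As $\chi'$ is
nonincreasing, the second term is then at least
$\chi'(F(p))\dist(0,\partial F(p))\ge1$. By concavity and \eqref{key},
$\theta(r_k)-\theta(r_{k+1})\ge\theta'(r_k)t_k^2\ge t_k$, which is \eqref{tele}.

(i) Some index $K$ is good, because $r_k\to0$ and $z^*$ is a cluster point. If $k$
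is good, then \eqref{tele} and $\sqrt a\,s_k\le t_k$ give $V_{k+1}\le V_k$, so
$k+1$ is good. Summing \eqref{tele} over $k\ge K$ gives
$\sum_{k\ge K}s_k\le\theta(r_K)/\sqrt a$.

(ii) By (i) the sequence converges, and its limit must be the critical point $z^*$.
\end{proof}

\subsection{Extensions}
Suppose that $y=(y_1,\dots,y_J)$ and $g(y)=\sum_j\phi_j(\psi_j(y_j))$, with
Assumptions~\ref{a1}--\ref{a3} imposed on each block. Multi-CPALM performs
Step~2.1 and then applies Step~2.2 to $y_1,\dots,y_J$ in turn. Each partial
gradient and each modulus is evaluated at the newest values of the blocks.

Theorem~\ref{thm} holds for this method too, since only Lemma~\ref{lem:star}
involves the algorithm. In its proof, let $G^k$ list the $J+1$ partial gradients
used in sweep $k$, let $D_k$ be the block diagonal matrix of scaled metrics, and
let $q$ be the sum of the $J$ majorants. Take the minimum that defines $a$ over
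all blocks. One application of \eqref{taylor} per block gives \eqref{lower}. Each
intermediate point of the sweep has norm at most $R$ and lies within $s_k$ of
$z^k$, so $\|G^k-\nabla H(z^k)\|\le\sqrt J\,Ms_k$. Summing \eqref{gap} over the
blocks now gives \eqref{upper}, with $\sqrt J\,M$ in place of $M$ and
$\max_j\mu_j\nu_j$ in place of $\mu\nu$. The rest is unchanged.

\begin{remark}\label{rem:inf}
One may also allow $\phi(+\infty)<+\infty$, so that $g$ is finite outside
$\dom\psi$. The only new case in Lemma~\ref{lem:star} is $z=(x,y)$ with
$y\notin\dom\psi$ and $h=\|z-z^k\|\le1$. Let
$\delta=\phi(+\infty)-\phi(\sup_k\psi(y^k))>0$, and let $\Lambda$ bound
$\|\nabla H\|$ on the ball of radius $R$. Then
\[
F(x,y^k)\le F(z)-\delta+\Lambda h\le F(z)+\frac{\Lambda^2}{4\delta}h^2 .
\]
So \eqref{star} at $(x,y^k)$ implies \eqref{star} at $z$, once $b$ is increased by
$\Lambda^2/(4\delta)$. With several blocks, replace by $y_j^k$ just those $y_j$
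that lie outside $\dom\psi_j$, and use the smallest $\delta$.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{The Two Indices in Step 2.2}\label{sec:cycle}
Let $n=m=1$, $A_k=B_k=1$ and $\gamma_1=\gamma_2=2$. Let $f$ be the indicator
function of $C=[0,1]$, and let $\phi(t)=t$ and $\psi=\dist(\cdot,C)$. Step~2.1 is
then a gradient step followed by projection onto $C$. So is Step~2.2, provided
that its gradient step lands within $1/\beta_k$ of $C$, which is always the case
below. Both examples satisfy Assumptions~\ref{a1}--\ref{a3}. In both, $F$ is a KL
function, as is every proper lower semicontinuous semialgebraic function
\cite{BDLS,BST}.

\emph{The gradient.} Let $H(x,y)=\frac14(x^2+y^2)+2xy-x-y$. Then
$L_1=L_2=\frac12$ and $\alpha_k=\beta_k=1$. We have $\nabla H(0,0)=(-1,-1)$ and
$\nabla H(1,1)=(\frac32,\frac32)$. If Step~2.2 uses $\nabla_yH(x^k,y^k)$, the
iterates follow the cycle
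\[
(0,0)\to(1,1)\to(0,0).
\]

\emph{The modulus.} Let $H(x,y)=\frac14(x^2+y^2)+y+x(4y^2-2y-1)$. Then
$L_1=\frac12$, $\alpha_k=1$ and $L_2(x)=|\frac12+8x|$. If Step~2.2 uses
$\nabla_yH(x^{k+1},y^k)$ but sets $\beta_k=2L_2(x^k)$, the iterates follow the
cycle
\[
(0,0)\to(1,1)\to(0,\tfrac{31}{34})\to(0,0).
\]
In these three sweeps $\beta_k$ equals $1$, $17$, $1$, and $G^k$ equals
$(-1,-1)$, $(\frac32,\frac32)$, $(\frac{145}{289},\frac{99}{68})$.

\subsection{The Basic Inequality Does Not Imply (H2)}
Let $F(z)=|z|$ on $\R$, $z^0=\frac14$ and $z^{k+1}=(z^k)^2$. For $0<u\le\frac14$
and all $z$,
\[
u^2+(u-u^2)^2\le2u^2\le|z|+2(z-u)^2,
\]
so \eqref{star} holds with $a=1$ and $b=2$. Yet $\partial F(z^{k+1})=\{1\}$ while
$s_k\to0$, so (H2) fails. The same behavior is known for prox-linear methods
\cite{DIL}. Our argument from \eqref{star} thus also applies to sequences that do
not satisfy (H1)--(H3).

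\section{Concluding Remarks}\label{sec:end}
We proved the convergence theorem for CPALM from one inequality. It says that a
sweep lowers $F$ at least to the optimal value of a proximal subproblem for $F$
itself, with a margin proportional to the squared step. The proof gives a little
more than the theorem states. The KL property is needed at only one cluster
point, and the limit $z^*$ is a global minimizer of $F+b\|\cdot-z^*\|^2$.
Convexity of $\psi$ is never used. Nor is the uniform bound on $\partial\psi$ in
\cite[Remark~3(i)]{Y}, which fails at boundary points of $\dom\psi$. On the other
hand, we do use that the subproblems are solved to global optimality, as CPALM
prescribes. For variants that compute only approximate stationary points of the
subproblems, the scheme (H1)--(H3) remains the natural tool.

\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the
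iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16
(2005), pp.~531--547.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of
descent methods for semi-algebraic and tame problems: proximal algorithms,
forward--backward splitting, and regularized Gauss--Seidel methods}, Math.
Program., 137 (2013), pp.~91--129.

\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, \emph{Clarke
subgradients of stratifiable functions}, SIAM J. Optim., 18 (2007), pp.~556--572.

\bibitem{BP} J. Bolte and E. Pauwels, \emph{Majorization-minimization procedures
and convergence of SQP methods for semi-algebraic and tame programs}, Math. Oper.
Res., 41 (2016), pp.~442--465.

\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle, \emph{Proximal alternating
linearized minimization for nonconvex and nonsmooth problems}, Math. Program.,
146 (2014), pp.~459--494.

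\bibitem{CPR} E. Chouzenoux, J.-C. Pesquet, and A. Repetti, \emph{A block
coordinate variable metric forward--backward algorithm}, J. Global Optim., 66
(2016), pp.~457--485.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, \emph{Nonsmooth
optimization using Taylor-like models: error bounds, convergence, and termination
criteria}, Math. Program., 185 (2021), pp.~357--383.

\bibitem{FGP} P. Frankel, G. Garrigos, and J. Peypouquet, \emph{Splitting methods
with variable metric for Kurdyka--\L ojasiewicz functions and general convergence
rates}, J. Optim. Theory Appl., 165 (2015), pp.~874--900.

\bibitem{Lauga} G. Lauga, \emph{A block-coordinate descent framework for
non-convex composite optimization. Application to sparse precision matrix
estimation}, arXiv:2601.21467, 2026.

\bibitem{LT} A. S. Lewis and T. Tian, \emph{The complexity of first-order
optimization methods from a metric perspective}, arXiv:2305.03208, 2023.

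\bibitem{Mairal} J. Mairal, \emph{Optimization with first-order surrogate
functions}, in Proceedings of the 30th International Conference on Machine
Learning, 2013.

\bibitem{NN} Y. Nabou and I. Necoara, \emph{Efficiency of higher-order algorithms
for minimizing composite functions}, arXiv:2203.13367, 2022.

\bibitem{RW} A. Repetti and Y. Wiaux, \emph{Variable metric forward-backward
algorithm for composite minimization problems}, SIAM J. Optim., 31 (2021),
pp.~1215--1241.

\bibitem{XLP} J. Xu, G. Li, and T. K. Pong, \emph{Kurdyka--\L ojasiewicz-based
convergence analysis with approximate weakly convex subdifferentials: bundle,
quadratic penalty, and moving balls approximation methods}, arXiv:2610.26263,
2026.

\bibitem{Y} M. Yashtini, \emph{Variable metric composite proximal alternating
linearized minimization for nonconvex nonsmooth optimization}, arXiv:2209.06799,
2022.

\bibitem{YLP} P. Yu, G. Li, and T. K. Pong, \emph{Kurdyka--\L ojasiewicz exponent
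via inf-projection}, arXiv:1902.03635, 2019.
\end{thebibliography}

\end{document}
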